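# A Short Proof That Largest Distance Bisection at the Tangent Point Is Normal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xue, Xu and Xu introduced the largest distance bisection (**LDB**) for separable concave programming, with two choices of bisection point, and stated that both give normal rectangular subdivisions. For bisection at the tangent point, we prove their theorem by one telescoping inequality, which also covers ω-subdivision. For convex functions on the real line, the inequality shows that the gaps along a branch have a finite sum. Normality extends to convex functions that are only continuous on their intervals. For the other choice, bisection at the solution of the linear relaxation, the stated theorem is false. We give two quadratic counterexamples and a safeguard that restores normality.

*Mathematics subject classification:* 65K05, 90C26, 90C57.

*Key words:* Branch and bound, Separable programming, Largest distance bisection, Normal rectangular subdivision, ω-subdivision.

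## 1. Introduction

Separable concave programming is one of the oldest parts of global optimization. In maximization form, the problem is

$$\max\Big\{f(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ x\in V,\ l\le x\le u\Big\},\tag{SCP}$$

where $V$ is a polytope meeting the rectangle $S_0=[l,u]$, and each $f_i:\mathbb R\to\mathbb R$ is convex.

Falk and Soland (1969) treated such problems in [1] by replacing each $f_i$ with its chord and dividing the rectangle. A subdivision process is called normal (Horst and Tuy [2]) if the error of this replacement, measured at the solution of the linear problem, tends to zero along every branch.

Xue, Xu and Xu (2004) proposed in [6] to divide the edge on which the chord is farthest from the function. They cut either at the solution of the linear problem (Meth1) or at the tangent point, where the distance is largest (Meth2). Their main result, Theorem 3.5, asserts that both processes are normal. In one variable, the Meth2 cut is the chord rule of the Sandwich algorithm, whose approximation rate was determined by Rote (1992) in [3].

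The proof for Meth2 in [6] has three stages. One lemma uses the stopping tolerance to keep the cut a fixed fraction away from the ends of the edge. A second lemma selects an edge that is divided infinitely often and derives a contraction from similar triangles. Monotonicity then extends convergence from a subsequence to the whole sequence. The classical treatment of ω-subdivision (see [2], [4]) also uses a subsequence, along which the index is constant and the cuts converge to an endpoint of the limiting interval.

We borrow from that treatment the observation that the error is small near an endpoint. Udell and Boyd [5] bound the number of subproblems of a related method in a similar spirit. The simplification here is to measure the piece of the edge that is *discarded*. Its length bounds the error up to a constant factor, and the discarded lengths have a finite sum. No subsequence, contraction or control of the position of the cut is needed.

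This proves the Meth2 assertion at full strength. The Meth1 assertion cannot be proved, because it is false. In [6], ω-subdivision is described as a special case of Meth1, and the normality of Meth1 is referred to [2]. However, the two rules select different edges. Our argument proves normality for ω-subdivision itself and for a safeguarded Meth1.

Section 2 fixes the notation and the algorithm. Section 3 contains the proof and its consequences, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. The Branch and Bound Algorithm

By convexity, every chord of $f_i$ within $[l_i,u_i]$ has slope between $f_i(l_i)-f_i(l_i-1)$ and $f_i(u_i+1)-f_i(u_i)$. Hence there is a constant $L$ such that

$$|f_i(t)-f_i(t')|\le L|t-t'|,\qquad t,t'\in[l_i,u_i],\quad i=1,\dots,n.\tag{2.1}$$

Let $S_k=[l^k,u^k]\subseteq S_0$ be a rectangle meeting $V$. Let $g_i^k$ be the affine function that agrees with $f_i$ at $l_i^k$ and $u_i^k$, taken constant if these points coincide. The distance

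$$d_i^k=g_i^k-f_i$$

is nonnegative on $[l_i^k,u_i^k]$ and vanishes at both endpoints. Let $\bar x^k$ be any maximizer of $g^k(x)=\sum_i g_i^k(x_i)$ over $V\cap S_k$. The maximum of $f$ over $V\cap S_k$ lies between $f(\bar x^k)$ and $g^k(\bar x^k)$. The *gap* between these bounds is

$$\gamma_k=g^k(\bar x^k)-f(\bar x^k)=\sum_{i=1}^n d_i^k(\bar x_i^k)\ge0.\tag{2.2}$$

A subdivision process chooses an index $s$ and a point $h\in[l_s^k,u_s^k]$, both depending on $k$. It divides $S_k$ into the two children $S_k\cap\{x_s\le h\}$ and $S_k\cap\{x_s\ge h\}$. A *nested sequence* is a sequence $S_0,S_1,\dots$ in which each $S_{k+1}$ is a child of $S_k$.

**Definition 2.1** (as in [6]). *A subdivision process is normal if $\gamma_k\to0$ along every infinite nested sequence that it generates.*

We use the following form of the branch and bound method, with tolerance $\epsilon\ge0$.

**Algorithm 1. Branch and Bound**

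**Step 0.** Set $Q=\{S_0\}$ and $\tilde f=-\infty$.

**Step 1.** If $Q$ is empty, stop. Otherwise remove a rectangle $S$ from $Q$. If $V\cap S$ is empty, repeat this step.

**Step 2.** Compute $g$ and $\bar x$ for $S$. If $f(\bar x)>\tilde f$, set $\tilde x=\bar x$ and $\tilde f=f(\bar x)$.

**Step 3.** If $g(\bar x)>\tilde f$ and $g(\bar x)-f(\bar x)>\epsilon$, add the children of $S$ to $Q$. In either case, return to Step 1.

## 3. Normal Rectangle Subdivisions

We consider the following rules. All ties may be broken arbitrarily.

**ω-subdivision.** Choose $s$ to maximize $d_i^k(\bar x_i^k)$ over $i$, and take $h=\bar x_s^k$.

**Largest distance bisection.** Choose $s$ to maximize $\max\{d_i^k(t)\mid l_i^k\le t\le u_i^k\}$ over $i$.

- **Meth1** takes $h=\bar x_s^k$.
- **Meth2** takes for $h$ a tangent point, that is, a maximizer of $d_s^k$ on $[l_s^k,u_s^k]$.

Write $p_k=\sum_i(u_i^k-l_i^k)$ for the sum of the side lengths of $S_k$.

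**Theorem 3.1.** *For convex $f_i:\mathbb R\to\mathbb R$, both LDB with Meth2 and ω-subdivision are normal. Moreover, along every infinite nested sequence,*

$$\sum_{k=0}^\infty\gamma_k\le 2nLp_0 .$$

*Proof.* Under either rule, each of the $n$ terms in (2.2) is at most $d_s^k(h)$. By (2.1), both $f_s$ and its chord are $L$-Lipschitz, so $d_s^k$ is $2L$-Lipschitz. Passing from $S_k$ to $S_{k+1}$ discards the part of $[l_s^k,u_s^k]$ between $h$ and one endpoint $e$. Since $d_s^k(e)=0$,

$$0\le\gamma_k\le n\,d_s^k(h)\le 2nL\,|h-e|=2nL\,(p_k-p_{k+1}).\tag{3.1}$$

Summing over $k$ gives the bound, and hence $\gamma_k\to0$. ∎

For Meth2, $d_s^k(h)$ is the largest distance over all edges of $S_k$. Thus (3.1) also shows that these largest distances are summable, where [6] concludes that they tend to zero.

The same argument handles more general rules, as well as functions such as $-\sqrt t$ on $[0,1]$ for which (2.1) fails.

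**Theorem 3.2.** *Suppose only that each $f_i$ is convex and continuous on $[l_i,u_i]$. A subdivision process is normal if there is a constant $C>0$ such that every cut satisfies*

$$\gamma_k\le C\,d_s^k(h).\tag{3.2}$$

*In particular, this holds with $C=n$ for LDB with Meth2 and for ω-subdivision.*

*Proof.* Fix $\eta>0$. The $f_i$ are bounded and uniformly continuous, so there is an $L_\eta$ with $|f_i(t)-f_i(t')|\le\eta+L_\eta|t-t'|$ on $[l_i,u_i]$ for all $i$. With $e$ as before, write $|h-e|=\lambda(u_s^k-l_s^k)$, where $0\le\lambda\le1$. Then

$$|g_s^k(h)-g_s^k(e)|=\lambda\,|f_s(u_s^k)-f_s(l_s^k)|\le\eta+L_\eta|h-e|.$$

The same bound holds for $|f_s(h)-f_s(e)|$. Hence $\gamma_k\le 2C\eta+2CL_\eta(p_k-p_{k+1})$. The sequence $p_k$ is nonincreasing and nonnegative, so $\limsup\gamma_k\le2C\eta$. Let $\eta\to0$. ∎

This gives a **safeguard for Meth1**. Fix any $C\ge n$ and choose $s$ by the LDB rule. Cut at $h=\bar x_s^k$ if that point satisfies (3.2), and at a tangent point otherwise. Every cut then satisfies (3.2), so the process is normal.

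Convergence of the algorithm follows, with an explicit bound on the depth of the tree.

**Corollary 3.3.** *Let the $f_i:\mathbb R\to\mathbb R$ be convex, let $f^*$ be the optimal value of (SCP), and run Algorithm 1 with Meth2 or ω-subdivision.*

*(a) If $\epsilon>0$, the tree has depth at most $2nLp_0/\epsilon$, and the algorithm stops with $\tilde f\ge f^*-\epsilon$.*

*(b) If $\epsilon=0$ and rectangles are selected breadth first, then $\tilde f$ reaches or converges to $f^*$.*

*Proof.* A node at depth $m$ has $m$ ancestors, each with gap greater than $\epsilon$. Summing (3.1) over them gives $m\epsilon\le2nLp_0$. In case (a) the tree is therefore finite. In both cases, every rectangle placed in $Q$ is eventually processed.

Follow a branch of rectangles containing a fixed optimal solution. Once $S_k$ on this branch has been processed, we have

$$f^*\le g^k(\bar x^k)\le\tilde f+\gamma_k.$$

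If the branch ends at $S_k$, Step 3 gives $f^*\le\tilde f+\epsilon$. If it is infinite, then $\gamma_k\to0$, so $\tilde f\to f^*$. ∎

## 4. Counterexamples for Meth1

Without the safeguard, Meth1 may keep cutting edges that contribute little or nothing to the gap.

**Example 4.1.** Let $f(x)=x_1^2+x_2^2$, $S_0=[0,4]\times[0,2]$ and $V=\{x\in S_0\mid x_2\le1\}$. Then $g^0(x)=4x_1+2x_2$ has the unique maximizer $\bar x^0=(4,1)$, with

$$g^0(\bar x^0)=18,\qquad f(\bar x^0)=f^*=17.$$

The largest distances on the two edges are $4$ and $1$. Meth1 therefore takes $s=1$ and $h=4$, and one child is $S_0$ itself. The nested sequence $S_k=S_0$ has $\gamma_k=1$ for all $k$. Thus Meth1 is not normal, and Algorithm 1 does not stop when $\epsilon<1$.

The failure is not confined to cuts at an endpoint. Along the next sequence every cut is interior, and both $s$ and $\bar x^k$ are unique.

**Example 4.2.** Let $n=4$ and $f_i(t)=t(t+100)$ for all $i$. On an interval $[-100,b]$, the chord is $b(t+100)$. The distance is $(b-t)(t+100)$, with maximum $(b+100)^2/4$.

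Let $\sigma(y_1,y_2,y_3)=(y_3,y_1,y_2)$, and let $K\subset\mathbb R^3$ be the convex cone generated by

$$r=(1,4,-11),\qquad \sigma r=(-11,1,4),\qquad \sigma^2r=(4,-11,1).$$

Put $b^k=2^{-k}\sigma^k(8,4,2)$. Let $S_k$ have all lower bounds equal to $-100$ and upper corner $(b^k,0)$. Since $b^{k+1}=2^{-k}\sigma^k(1,4,2)\le b^k$, these rectangles decrease. Take $V=S_0\cap(K\times\{-50\})$.

*The relaxed solutions.* Up to an additive constant, $g^k(y,x_4)$ equals $b^k\cdot y$. If $y=\alpha r+\beta\sigma r+\tau\sigma^2r$ with $\alpha,\beta,\tau\ge0$ and $y\le b^0$, then

$$2\,b^0\cdot y=4\alpha-152\beta-20\tau=y_2-153\beta-9\tau\le4,$$

with equality exactly when $y=r$. The map $2^{-k}\sigma^k$ carries $K$ onto itself, preserves the coordinatewise order, and multiplies inner products by $4^{-k}$. Hence $2^{-k}\sigma^kr$ is the unique maximizer of $b^k\cdot y$ over $\{y\in K\mid y\le b^k\}$. It also satisfies the lower bounds, so

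$$\bar x^k=(2^{-k}\sigma^kr,\,-50).$$

*The cuts.* LDB selects the coordinate with the largest upper bound, which is $8\cdot2^{-k}$. In that coordinate $\bar x^k$ has the value $2^{-k}$, strictly inside the edge. The lower child has upper corner $(2^{-k}\sigma^k(1,4,2),0)$, so it is $S_{k+1}$. Thus Meth1 generates the sequence $S_k$, and yet

$$\gamma_k\ge d_4^k(-50)=2500\qquad\text{for all }k.$$

Finally, $g^k\ge0$ on $S_k$, whereas $f^*\le 8\cdot108+4\cdot104+2\cdot102-2500<0$. For $\epsilon<2500$, no $S_k$ can be discarded in Step 3, and Algorithm 1 does not stop.

## 5. Conclusion

Largest distance bisection at the tangent point is normal because each gap is controlled by the length discarded at that step. For convex functions on the real line, the single inequality (3.1) proves this, proves the same for ω-subdivision, and bounds the depth of the search tree. The Meth1 part of Theorem 3.5 in [6] is false as stated. It becomes true if the index is chosen as in ω-subdivision, or if the cut is safeguarded by (3.2).

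## References

[1] Falk J.E. and Soland R.M., An algorithm for separable nonconvex programming problems, *Manage. Sci.*, **15** (1969), 550–569.

[2] Horst R. and Tuy H., *Global Optimization: Deterministic Approaches*, 3rd edition, Springer, Berlin, 1996.

[3] Rote G., The convergence rate of the Sandwich algorithm for approximating convex functions, *Computing*, **48** (1992), 337–361.

[4] Tuy H., *Convex Analysis and Global Optimization*, Kluwer Academic Publishers, 1998.

[5] Udell M. and Boyd S., Maximizing a sum of sigmoids, working paper, Stanford University, 2014.

[6] Xue H.-G., Xu C.-X. and Xu F.-M., A branch and bound algorithm for separable concave programming, *J. Comput. Math.*, **22** (2004), 895–904.
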